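# Greedy Swapping for Dynamic Assortment Optimization: Tight Regret and a Linear Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLE-UCB policy of Chen, Wang and Zhou has regret $\tilde O(d\sqrt T)$ under the contextual multinomial logit (MNL) model, provided that an optimistic index is maximized exactly over all assortments of at most $K$ out of $N$ items. The implemented version of the policy replaces this maximization by a greedy swapping heuristic. We determine what the replacement costs. With the heuristic, the worst-case regret over long horizons is $\tilde\Theta(K\rho\, d\sqrt T)$, where $\rho$ bounds the ratio of two choice probabilities. The square-root rate thus survives, but two parameters that entered the leading term only logarithmically now enter it linearly. We also determine how long the heuristic runs when the confidence term is absent, in which case it is best-improvement local search for the capacitated MNL assortment problem. The published bound is $O(N^4)$ iterations. We prove that the worst case is $\Theta(N)$ for every $K\ge2$, with no assumption on the utilities.

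**Keywords:** dynamic assortment optimization, local search, regret analysis, upper confidence bounds, fractional programming.

## 1 Introduction

An optimistic assortment policy solves a combinatorial problem for every arriving customer. In the MLE-UCB policy of Chen, Wang and Zhou (2020), henceforth CWZ, the objective is the estimated revenue plus a bonus built from the operator norm of a Fisher information matrix. Their $\tilde O(d\sqrt T)$ regret bound assumes a global maximizer. Their experiments use a local search, which repeatedly makes the best swap, addition or deletion of one item. The only guarantee they give for this search concerns a zero bonus, in which case it reaches an optimum within $O(N^4)$ iterations.

Does a policy that is only *locally* optimistic still learn? The usual argument compares the index of the offered assortment with that of the optimal one, and a local maximum allows no such comparison.

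Our first contribution is to show that it does learn. Offering an arbitrary local maximum in each period gives regret $\tilde O(K\rho\, d\sqrt T)$ (Theorem 1).

Our second contribution is a matching lower bound, valid for every initialization of the search (Theorem 2). In the hard instance, one cheap and uncertain item is kept for its bonus. It lowers the average revenue enough that $K-2$ popular, mediocre items also look worth keeping, although all of them should be removed.

Our third contribution concerns the search itself. With a zero bonus it stops after $O(N)$ iterations from any starting point, and $\Omega(N)$ iterations can be needed on average from a random one (Theorem 3). The difficulty is that a discarded item can return, so one cannot simply count items. We show that all returns together cost only a constant factor.

### 1.1 Related work

For contextual MNL bandits, Oh and Iyengar (2021) obtained a tractable index by making each item's utility optimistic. Lee and Oh (2024) reached $\tilde O(d\sqrt T)$ with an index of this kind, and Zhang et al. (2026) obtained the leading term $\tilde O(\sqrt{dT\log N})$. Theorems 1 and 2 concern a specific policy and do not change the minimax rate. Theorem 3 applies directly to item-wise indices, because these are MNL revenue functions.

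The closest work on local search with a bonus is that of Perrault, Perchet and Valko (2019) on matroid semi-bandits. Their index is linear plus monotone submodular, and local search loses only a constant factor. Like them, we sum local optimality conditions over single exchanges. Here, however, the revenue is a ratio and the bonus is not monotone, and Theorem 2 rules out a constant factor.

For the static problem, Farias, Jagabathula and Shah (2011) analyzed a greedy add-and-exchange method that caps the number of times an item may be removed. It solves the MNL case with $O(N^2K^3)$ revenue evaluations. The later ADXOpt method (Jagabathula, 2014) also uses such a cap, which allows order $NK$ moves. Theorem 3 shows that the plain search needs no cap and uses $O(N^2K)$ evaluations. Methods that work with the MNL parameters directly are faster still (Megiddo, 1979; Rusmevichientong, Shen and Shmoys, 2010).

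We use the representation of items as lines from Rusmevichientong et al. (2010), and the description of a greedy exchange from Farias et al. (2011). One could then count the changes in the $K$ highest lines, which Dey (1998) bounds by $O(NK^{1/3})$. That count can be superlinear (Tóth, 2001), so a linear bound needs another argument. Ours uses geometrically decreasing scales, in the spirit of Radzik's (1998) analysis of Newton's method for fractional programs.

### 1.2 Notations and paper organization

We write $f\lesssim g$ for $f\le Cg$ with a universal constant $C$. We also write $x_+=\max\{x,0\}$ and $\|y\|_M^2=y^\top My$. Section 2 describes the model and the policy. Sections 3 and 4 give the upper and lower regret bounds, Section 5 counts iterations, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 The problem setup

In period $t\in[T]$, item $j\in[N]$ has an observed feature $v_{tj}\in\mathbb R^d$, an observed revenue $r_{tj}\in[0,1]$, and weight $u_{tj}=\exp(v_{tj}^\top\theta_0)$. The coefficient $\theta_0$ is unknown. The no-purchase option $0$ has $v_{t0}=0$ and $r_{t0}=0$. A customer offered $S$ chooses $j\in S\cup\{0\}$ with probability proportional to $u_{tj}$. Let $R_t(S)$ be the expected revenue. The regret is
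$$\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}R_t(S)-R_t(S_t)\Big].$$

We keep the assumptions of CWZ, taking $\nu\ge1\ge\lambda_0$ without loss of generality.

- **(A1)** $\|v_{tj}\|_2\le\nu$ for all $t,j$. For $t\le T_0$ the features are i.i.d. from a density with $\lambda_{\min}(\mathbb E vv^\top)\ge\lambda_0>0$.
- **(A2)** In any feasible assortment, the ratio of any two choice probabilities, including that of option $0$, is at most $\rho$.

Let $M_t(\theta|S)$ be the covariance matrix of the chosen option's feature under coefficient $\theta$, and let $I_t(\theta)=\sum_{s\le t}M_s(\theta|S_s)$.

MLE-UCB offers random singletons for $T_0$ periods and computes the maximum likelihood estimate $\theta^*$ from them. In each later period it computes the maximizer $\hat\theta_{t-1}$ of the likelihood over $\|\theta-\theta^*\|_2\le\tau$. We suppress $t$ and set
$$\hat u_j=\exp(v_{tj}^\top\hat\theta_{t-1}),\qquad x_j=I_{t-1}(\hat\theta_{t-1})^{-1/2}v_{tj},$$
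$$\hat B(S)=1+\sum_{j\in S}\hat u_j,\qquad \hat R(S)=\frac{\sum_{j\in S}\hat u_jr_j}{\hat B(S)}.$$
Define the symmetric matrix $V(S)$ by
$$y^\top V(S)y=\min_{c\in\mathbb R}\sum_{j\in S\cup\{0\}}\hat u_j(y^\top x_j-c)^2=\frac1{\hat B(S)}\sum_{\{i,j\}\subseteq S\cup\{0\}}\hat u_i\hat u_j(y^\top x_i-y^\top x_j)^2. \tag{1}$$
The first expression shows that $V(S')\preceq V(S)$ when $S'\subseteq S$. The index of CWZ is
$$\bar R(S)=\hat R(S)+\min\{1,\omega\,\mathrm{CI}(S)\},\qquad \mathrm{CI}(S)^2=\frac{\|V(S)\|_{\rm op}}{\hat B(S)}=\max_{y\ne0}\frac{y^\top M_t(\hat\theta_{t-1}|S)y}{y^\top I_{t-1}(\hat\theta_{t-1})y}.$$

**Greedy swapping** (Algorithm 4 of CWZ). The *neighbors* of $S$ are the nonempty sets of size at most $K$ obtained from $S$ by one swap, addition or deletion. Start from a uniformly random set of size $K$. While some neighbor has a strictly larger index, move to a neighbor with the largest index.

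The output is a *local maximum*: a nonempty set with no better neighbor. Ties may be broken arbitrarily.

We use the tuning of CWZ:
$$\tau=\frac{c_0}{\rho\nu K},\qquad T_0=\Big\lceil C_0\max\Big\{\frac{\nu^2d\log T}{\lambda_0^2},\frac{\rho^2(d+\log T)}{\tau^2\lambda_0}\Big\}\Big\rceil,\qquad \omega=C_1\sqrt{d\log(\rho\nu TK)}.$$
Here $c_0\le 1/20$ is a sufficiently small universal constant, and $C_0,C_1$ are sufficiently large ones. The one result of CWZ that our proofs use is their Corollary 1: *with this $T_0$, $\|\theta^*-\theta_0\|_2\le\tau$ with probability $1-O(T^{-1})$.* It involves only the first $T_0$ periods.

If $\|\theta-\theta_0\|_2\le2\tau$, then all choice probabilities under $\theta$ and $\theta_0$ agree within a factor $e^{4c_0}$. Since $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$, it follows that
$$e^{-4c_0}M_t(\theta_0|S)\preceq M_t(\theta|S)\preceq e^{4c_0}M_t(\theta_0|S). \tag{2}$$

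## 3 Local optimism and its regret

**Theorem 1.** *Assume (A1) and (A2). If MLE-UCB offers any local maximum of $\bar R$ in each period $t>T_0$, then*
$$\mathrm{Regret}\lesssim K\rho\, d\sqrt T\,\log(\lambda_0^{-1}\rho\nu TK)+T_0.$$

The term $T_0$ is logarithmic in $T$, and the bound does not depend on $N$.

### 3.1 Proof of Theorem 1

The proof has three steps. The first and last are standard, and the second replaces global optimism.

#### 3.1.1 The estimation error

**Lemma 1.** *Let $S_t$, $t>T_0$, be chosen by any non-anticipating rule. With probability $1-O(T^{-1})$, we have $\lambda_{\min}(I_{T_0}(\theta_0))\ge\lambda_0/(8\rho)$ and, for all $T_0\le t<T$,*
$$\|\hat\theta_t-\theta_0\|_2\le2\tau,\qquad \|\hat\theta_t-\theta_0\|_{I_t(\hat\theta_t)}\le\omega/2 .$$

#### 3.1.2 The loss at a local maximum

**Lemma 2.** *Fix a period. Suppose that $\log(u_j/\hat u_j)=\zeta^\top x_j\in[-\log2,\log2]$ for all $j$, where $\|\zeta\|_2\le\omega/2$. Then every local maximum $S$ satisfies*
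$$\max_{|S'|\le K}R(S')-R(S)\le21K\rho\,\omega\,\mathrm{CI}(S).$$

The proof splits the difference between $S$ and an optimal assortment into single moves. A move that raises the bonus pays for the estimation error of the item it brings in. The moves that lower the bonus are bounded together, by a leave-one-out identity for the variance.

#### 3.1.3 Summing over periods

On the event of Lemma 1, Lemma 2 applies in every period with $\zeta=I_{t-1}(\hat\theta_{t-1})^{1/2}(\theta_0-\hat\theta_{t-1})$. Let $G_t=I_{t-1}(\theta_0)^{-1/2}M_t(\theta_0|S_t)I_{t-1}(\theta_0)^{-1/2}$. By (2), $\mathrm{CI}(S_t)^2\lesssim\|G_t\|_{\rm op}$. Also $\min\{1,\|G_t\|_{\rm op}\}\le2\log\det(\mathrm{Id}+G_t)$. These determinants telescope, so
$$\sum_{t>T_0}\min\{1,\mathrm{CI}(S_t)^2\}\lesssim\log\frac{\det I_T(\theta_0)}{\det I_{T_0}(\theta_0)}\le d\log\frac{8\rho\nu^2T}{\lambda_0}.$$
The loss in period $t$ is at most $21K\rho\,\omega\min\{1,\mathrm{CI}(S_t)\}$, so the Cauchy–Schwarz inequality gives the first term of the theorem. The exploration periods and the failure event contribute $T_0+O(1)$. ∎

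## 4 Lower bound

**Theorem 2.** *Let $d\ge2$, $N\ge K\ge3$ and $\rho\ge8$, and put $\nu=\log\rho$ and $\lambda_0=1/(d+2)$. For all sufficiently large $T$ there is an instance satisfying (A1) and (A2), with $\|\theta_0\|_2=1$, on which MLE-UCB with greedy swapping has*
$$\mathrm{Regret}\gtrsim K\rho\, d\sqrt{T\log T}.$$
*This holds however the initial $K$-sets are chosen. The features and revenues after period $T_0$ are deterministic.*

For large $T$, Theorems 1 and 2 differ by a factor $O(\sqrt{\log T})$. On the same instance, exact maximization has regret $\tilde O(d\sqrt T)$ by Theorem 1 of CWZ.

### 4.1 Proof of Theorem 2

We first construct the instance, then show that the search never deletes an item, and finally add up the losses.

#### 4.1.1 The adversarial construction

Let $\eta>0$ be a small universal constant, and take $c_0\le\eta$. Put $\varrho=\rho$ if $450\log^2\rho\le\eta^3\rho$, and $\varrho=1$ otherwise. In both cases
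$$450\log^2\varrho\le\eta^3\varrho\qquad\text{and}\qquad\varrho\gtrsim\rho. \tag{3}$$
Let $e_1,\dots,e_d$ be the standard basis and let $\theta_0=e_1$. The horizon has three stages.

*Stage 1 ($t\le T_0$).* Features are uniform on the unit ball and revenues are zero. By symmetry, $J=\mathbb E I_{T_0}(\theta_0)$ is diagonal, with $J_{22}=\dots=J_{dd}\le T_0$. Let $\mathcal G$ be the event that $\|\theta^*-\theta_0\|_2\le\tau$ and $(1-\eta)J\preceq I_{T_0}(\theta_0)\preceq(1+\eta)J$. Since $T_0\to\infty$, the law of large numbers and Corollary 1 of CWZ give $\Pr(\mathcal G)\ge1/2$ for large $T$. We work on $\mathcal G$.

*Stage 2 ($T_0<t\le T/2$).* All features equal $e_1$ and revenues are zero. The weights in any nonempty assortment sum to some $U\in[e,eK]$, so each period adds $U/(1+U)^2\ge1/(4eK)$ to the $(1,1)$ entry of the information matrix. For large $T$, all later periods therefore have
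$$I_{t-1}(\theta_0)\succeq(1-\eta)J+\frac{T}{50K}e_1e_1^\top. \tag{4}$$

*Stage 3 ($t>T/2$).* Let $k=k(t)$ cycle through $2,\dots,d$. Define
$$B=3+(K-2)\varrho,\qquad \kappa^2=\frac{\eta(d-1)}T,\qquad \epsilon^2=\frac{B^2J_{22}\kappa^2}{B-1},\qquad \beta=\omega\kappa,\qquad r=\frac12-\frac{(B-1)\beta}{16}.$$
The items are as follows.

| Item | Feature | Weight | Revenue |
|---|---|---|---|
| one *premium* item | $0$ | $1$ | $1$ |
| one *bait* | $\epsilon e_k$ | $1$ | $r'=r+\beta/8-3B\beta/4$ |
| $N-2$ *fillers* | $(\log\varrho)e_1$ | $\varrho$ | $r$ |

As $T\to\infty$, both $\epsilon$ and $B\beta$ tend to zero. Hence for large $T$ we have $0\le r'<r<1/2$, and (A1) and (A2) hold.

#### 4.1.2 The search never deletes

A *trap* is a $K$-set that contains both the premium item and the bait.

**Lemma 3.** *Fix a period of Stage 3, and suppose that all earlier assortments of this stage had $K$ items. Let $S$ be a trap, and let $S^-$ be $S$ without the bait. Then $\omega\,\mathrm{CI}(S)=(1+O(\eta))\beta$ and $\omega\,\mathrm{CI}(S^-)=O(\eta)\beta$, with universal implied constants.*

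Fix such a period. For any set $S$ and $j\in S$, put $\alpha=\hat u_j/\hat B(S\setminus\{j\})$. Direct computation and the monotonicity of $V$ give
$$\hat R(S\setminus\{j\})=\hat R(S)-\alpha(r_j-\hat R(S)),\qquad \mathrm{CI}(S\setminus\{j\})\le\sqrt{1+\alpha}\,\mathrm{CI}(S)\le(1+\alpha/2)\,\mathrm{CI}(S).$$
By (2) and (4), $\omega\max_j\|x_j\|_2\to0$. So for large $T$ every set has $\omega\,\mathrm{CI}\le1/2$, and the truncation in $\bar R$ is inactive. Therefore
$$r_j-\hat R(S)>\tfrac12\omega\,\mathrm{CI}(S)\quad\Longrightarrow\quad\bar R(S\setminus\{j\})<\bar R(S). \tag{5}$$
The premium item has estimated weight exactly $1$, so every set has $\hat R\le1/2$. By (5), *deleting the premium item always lowers the index.*

Now let $S$ be a trap. Estimated and true weights agree within a factor $1+O(\eta)$, so
$$\hat R(S^-)-r=\frac{1-2r}{\hat B(S^-)}=\big(\tfrac18+O(\eta)\big)\beta,\qquad \hat R(S^-)-\hat R(S)=\frac{\hat R(S^-)-r'}{\hat B(S)}=\big(\tfrac34+O(\eta)\big)\beta .$$
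By Lemma 3, deleting the bait changes the index by $(-\frac14+O(\eta))\beta$. Also $r-\hat R(S)=(\frac58+O(\eta))\beta$, so (5) applies to the fillers. For small $\eta$, then, *every deletion from a trap lowers the index.*

Two other kinds of $K$-set remain.

- If the set lacks the premium item, deleting any item is strictly worse than swapping it for the premium item.
- If the set has the premium item but no bait, deleting a filler is strictly worse than swapping it for the bait, because that swap produces a trap.

Thus the search never makes a deletion, and its output has $K$ items. By induction this holds throughout Stage 3.

#### 4.1.3 The accumulated loss

The premium item with $K-2$ fillers earns $r+\beta/8$. This exceeds both $r$ and $r'$, and every $K$-set contains at least $K-2$ fillers, so no $K$-set earns more. The premium item alone earns $1/2$. Each period of Stage 3 therefore loses at least
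$$\frac12-r-\frac\beta8=\frac{(K-2)\varrho\beta}{16}.$$
The expected regret is at least $T(K-2)\varrho\beta/64\gtrsim K\rho\,\omega\sqrt{dT}$. ∎

## 5 The number of iterations

In this section $\omega=0$ and there is a single period. We drop the hats, and $s,t$ now index the steps of the search. The weights $u_j>0$ are arbitrary.

**Theorem 3.** *There is a universal constant $C$ such that, when $\omega=0$, greedy swapping reaches an optimal assortment within $CN$ steps from any start. Conversely, for all $2\le K\le N$ there is an instance on which the expected number of steps from a uniformly random $K$-set is $(N+1)(K-1)/(K+1)$.*

### 5.1 Proof of Theorem 3

We first describe a step in terms of lines and introduce a decreasing potential. We then bound the potential from above by future gains, and from below by the gains of steps whose items must still move. A counting argument combines the two bounds. The slow instance comes last.

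#### 5.1.1 Lines and exchanges

Add $K$ null items of weight zero, so that there are $n=N+K$ items. An assortment is now a set $A$ of exactly $K$ items, and every move is an exchange. The extra exchanges this permits, between two null items or to the empty assortment, never improve the revenue. With $w_j(z)=u_j(r_j-z)$,
$$\sum_{j\in A}w_j(z)-z=B(A)\,(R(A)-z). \tag{6}$$

Let $A_0,\dots,A_L$ be the sets visited, and let $z_t=R(A_t)$, so that $z_0<\dots<z_L$. At step $t$, item $i_t$ *enters* and item $j_t$ *leaves*; both are said to *move*. Put
$$a_t=w_{i_t}(z_t),\qquad b_t=w_{j_t}(z_t),\qquad g_t=a_t-b_t.$$
We call $g_t$ the *gain*. Part (a) of the next lemma is essentially Proposition 2 of Farias et al. (2011).

**Lemma 4.**

*(a) $g_t>0$. Every $j\notin A_{t-1}\cap A_t$ has $w_j(z_t)\le a_t$, and every $j\in A_{t-1}\cup A_t$ has $w_j(z_t)\ge b_t$. The set $A_L$ carries the $K$ largest values $w_j(z_L)$, and it is optimal.*

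*(b) $a_t$ is nonincreasing in $t$. If $j_t$ enters again at step $t'>t$, then $a_{t'}\le a_t-g_t$.*

*(c) Let $i\notin A_s$ and $j\in A_s$, and suppose that at least one of them moved in steps $1,\dots,s$. If $w_i(z)>w_j(z)$ for some $z\ge z_s$, then $u_i<u_j$.*

#### 5.1.2 The potential

We freeze each line until its item first appears. Let $f_j$ be the first $t\ge0$ with $j\in A_t$, or $f_j=L$ if there is none, and set
$$W_j(t)=w_j(z_{\max\{t,f_j\}}).$$
This is nonincreasing in $t$. It is at most $w_j(z_t)$, with equality for $t\ge f_j$. Hence Lemma 4(a) also holds with $W_j(t)$ in place of $w_j(z_t)$.

A *top set* at $t$ is a set of $K$ items with the largest values $W_j(t)$. Let $\Sigma_t$ be the sum of these values and $\ell_t$ the smallest of them. Both are nonincreasing in $t$, and $b_t\le\ell_t\le a_t$. The potential is
$$h_t=\Sigma_t-z_t=\Sigma_t-\sum_{j\in A_t}W_j(t).$$
It is nonincreasing, and $h_L=0$.

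**Lemma 5.** *For $s\ge1$, $\;h_s\le2\sum_{t>s}\min_{s\le t'\le t}g_{t'}$.*

**Lemma 6.** *If $1\le s<t$ and $b_s-a_t\ge g_t$, then $h_t\le h_s/2$.*

Call step $t$ *regular* if $u_{i_t}<u_{j_t}$ and it has one of the following two types.

1. Neither $i_t$ nor $j_t$ is in $A_L$, and $j_t$ enters again later. The *owner* of the step is $j_t$, and its *deadline* is the last step at which $j_t$ enters.
2. Both $i_t$ and $j_t$ are in $A_L$, and $i_t$ leaves again later. The *owner* is $i_t$, and the *deadline* is the last step at which $i_t$ leaves.

The deadline depends only on the owner. A *matching* is a set of regular steps whose entering items are distinct and whose leaving items are distinct. The steps of a matching have distinct owners.

**Lemma 7.** *At most $4n$ steps are not regular.*

**Lemma 8.** *If all deadlines in a matching $X$ are at least $s$, then $\sum_{t\in X}g_t\le2h_s$.*

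#### 5.1.3 The counting argument

Split the steps into *phases*. Phase $1$ starts at $s_1=1$. Write $\sigma_p=g_{s_p}$, and let phase $p+1$ start at the first step $s_{p+1}>s_p$ with gain at most $\sigma_p/2$. All gains in phase $p$ exceed $\sigma_p/2$. Let $L_p$ be the length of phase $p$, let $k_p=h_{s_p}/\sigma_p$, and let $\mu_p$ be the size of a largest matching within phase $p$.

*The potentials are small on average.* By Lemma 5, $k_p\le2\sum_{q\ge p}2^{p-q}L_q$. Hence
$$\sum_pk_p\le4L. \tag{7}$$

*The matchings are small on average.* Fix a largest matching in each phase. By Lemma 8, the number of steps in the matching of phase $p$ whose deadline lies in phase $p+24$ or later is at most
$$4h_{s_{p+24}}/\sigma_p\le2^{-22}k_{p+24}.$$
There are no such steps if phase $p+24$ does not exist. Charge each of the other steps to its owner. An item is charged at most once per phase, and only from the $24$ phases ending with the phase of its deadline. With (7), this gives
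$$\sum_p\mu_p\le2^{-20}L+24n. \tag{8}$$

*Phase $p$ has at most $140\sqrt{\mu_pk_p}$ regular steps.* Cut the phase, from left to right, into maximal intervals in which no item leaves and then enters again. Call these *rounds*. The regular steps of a round form a matching.

For an integer $c\ge0$, let $\delta=2^{c-1}\sigma_p$. List in order the rounds $Q_0,Q_1,\dots$ whose smallest gain lies in $(\delta,2\delta]$. Every round appears in the list for exactly one $c$. Let $t_m$ be a step of smallest gain in $Q_m$.

Unless $Q_m$ ends the phase, the step following it brings back an item that left during $Q_m$. By Lemma 4(b), $a_t$ then drops by at least $\delta$ between the first step of $Q_m$ and that following step. Four listed rounds lie strictly between $t_m$ and $t_{m+5}$, so
$$b_{t_m}-a_{t_{m+5}}\ge4\delta-2\delta\ge g_{t_{m+5}}.$$
Lemma 6 gives $h_{t_m}\le2^{-\lfloor m/5\rfloor}h_{s_p}$. For $m\ge1$, the round $Q_m$ starts after $t_{m-1}$, and $\lfloor(m-1)/5\rfloor\ge\lfloor m/6\rfloor$. So for every $m\ge0$, the potential at the first step of $Q_m$ is at most $2^{-\lfloor m/6\rfloor}h_{s_p}$.

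Apply Lemma 8 at that first step. The number of regular steps in $Q_m$ is at most
$$\min\big\{\mu_p,\;4k_p2^{-c-\lfloor m/6\rfloor}\big\}\le2\sqrt{\mu_pk_p}\;2^{-(c+\lfloor m/6\rfloor)/2}.$$
Summing over $c$ and $m$ proves the claim, since $12(1-2^{-1/2})^{-2}<140$.

Finally, Lemma 7, the Cauchy–Schwarz inequality, (7) and (8) yield
$$L\le4n+280\sqrt{L\,(2^{-20}L+24n)}\le4n+0.28L+1372\sqrt{nL}.$$
Hence $L\lesssim n\le2N$. We have not tried to optimize the constant.

#### 5.1.4 A slow instance

Take $u_j=\varepsilon^{j-N-1}$ and $r_j=(2-j/N)/u_j$. As $\varepsilon\to0$, every nonempty $S\subseteq[N]$ has
$$R(S)=(1+o(1))\,\varepsilon^{N+1-\min S}\sum_{j\in S}(2-j/N).$$
For small $\varepsilon$, the best move therefore maximizes $\min S$ first and the sum second. Let $m$ be the second smallest element of $S$. The best move removes $\min S$ and adds the smallest absent item larger than $m$, if there is one. The new set has minimum $m$, and it contains $m+1$ unless $m=N$.

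From then on the minimum rises by exactly one per step, until the set is $\{N\}$. The search thus takes $N-m+1$ steps. For a uniformly random $K$-set, $\mathbb Em=2(N+1)/(K+1)$, which gives the stated expectation. ∎

## 6 Conclusion and future directions

Greedy swapping preserves the $\sqrt T$ regret of MLE-UCB, at a worst-case cost of a factor $K\rho$ up to logarithms. Without the bonus it is exact and takes linearly many steps.

Three questions remain open. We have not bounded the number of steps when $\omega>0$. Theorem 2 uses the fact that the search starts from a full assortment, so starting from the maximizer of $\hat R$ might reduce the regret. Finally, it would be interesting to know whether Theorem 3 extends from cardinality constraints to general matroids.

## Appendix A. Proofs of technical lemmas for Theorem 1

### A.1 Proof of Lemma 1

Corollary 1 of CWZ gives $\|\theta^*-\theta_0\|_2\le\tau$ with probability $1-O(T^{-1})$. On this event $\theta_0$ is feasible for the local likelihood problem, and $\|\hat\theta_t-\theta_0\|_2\le2\tau$.

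A singleton with feature $v$ and weight $u\in[1/\rho,\rho]$ contributes $u(1+u)^{-2}vv^\top\succeq vv^\top/(4\rho)$ to the information matrix. By the matrix Chernoff bound, the sum of the $T_0$ matrices $vv^\top$ has least eigenvalue at least $\lambda_0T_0/2$, except with probability $d\exp(-\lambda_0T_0/(8\nu^2))\le1/T$. This proves the eigenvalue claim.

Let $Y_s$ be the chosen feature in period $s$ minus its conditional mean given the past and $S_s$. Write $\mathbb E_s$ for this conditional expectation, and put
$$Z_t=\sum_{s\le t}Y_s,\qquad \psi_t(\phi)=\sum_{s\le t}\log\mathbb E_s\exp(\phi^\top Y_s).$$
The log-likelihood ratio of $\theta_0+\phi$ to $\theta_0$ is $\phi^\top Z_t-\psi_t(\phi)$. The function $\psi_t$ and its gradient vanish at $0$, and its Hessian is $I_t(\theta_0+\phi)$. So for $\|\phi\|_2\le2\tau$, (2) gives
$$0.4\,\|\phi\|^2_{I_t(\theta_0)}\le\psi_t(\phi)\le0.62\,\|\phi\|^2_{I_t(\theta_0)}.$$

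For fixed $\phi$, the process $\exp(\phi^\top Z_t/2-\psi_t(\phi/2))$ is a positive martingale with mean one. Apply Ville's inequality at each point of a $(\tau/T)$-net of the ball $\|\phi\|_2\le2\tau$, of size at most $(5T)^d$. With probability $1-1/T$, for all $t$ and all net points,
$$\phi^\top Z_t\le0.31\,\|\phi\|^2_{I_t(\theta_0)}+O(d\log T).$$
Since $\|Z_t\|_2\le2\nu T$ and $\|I_t(\theta_0)\|_{\rm op}\le\nu^2T$, this extends to the whole ball at an additive cost $O(1)$.

At $\phi=\hat\theta_t-\theta_0$ we have $\phi^\top Z_t\ge\psi_t(\phi)$. Hence $\|\phi\|^2_{I_t(\theta_0)}\lesssim d\log T$, and (2) completes the proof for large $C_1$. ∎

### A.2 Proof of Lemma 2

Write $C=\mathrm{CI}(S)$, $B=\hat B(S)$, $\xi_j=\zeta^\top x_j$ and $D=3K\rho$. Since $\hat u_j\le2\rho$, every feasible set has $\hat B\le D$. Let $S^*$ be a nonempty optimal assortment, and put $R^*=R(S^*)$ and $B^*=\hat B(S^*)$. We may assume $\omega C\le1$, since otherwise the claim is trivial.

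*Step 1: the estimation error at $S$.* Keeping only the pairs that contain $0$ in (1) gives $\sum_{j\in S}\hat u_j\xi_j^2\le B\,\zeta^\top V(S)\zeta\le(B\omega C/2)^2$. Also $|u_j-\hat u_j|\le2\hat u_j|\xi_j|$. By the Cauchy–Schwarz inequality,
$$\hat R(S)-R(S)=\frac{\sum_{j\in S}(\hat u_j-u_j)(r_j-\hat R(S))}{1+\sum_{j\in S}u_j}\le\frac4B\sum_{j\in S}\hat u_j|\xi_j|\le2\sqrt B\,\omega C\le 2D\omega C .$$
It remains to prove that $R^*-\hat R(S)\le5D\omega C$.

*Step 2: single moves.* Pair the items of $S^*\setminus S$ with those of $S\setminus S^*$ as far as possible. The pairs define swaps, and the leftover items define additions or deletions. Applying each of these moves separately to $S$ gives neighbors $S_1,\dots,S_m$. Write $B_k=\hat B(S_k)$ and $C_k=\mathrm{CI}(S_k)$.

If $\omega C_k>1$ for some $k$, local optimality gives $\hat R(S)+\omega C\ge1\ge R^*$, and we are done. Otherwise $\hat R(S_k)-\hat R(S)\le\omega(C-C_k)$ for every $k$. The function $A\mapsto\hat B(A)(\hat R(A)-\hat R(S))$ is affine in the indicator vector of $A$ and vanishes at $S$. Therefore
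$$B^*(\hat R(S^*)-\hat R(S))=\sum_kB_k(\hat R(S_k)-\hat R(S))\le\omega\sum_kB_k(C-C_k). \tag{9}$$

*Step 3: the estimation error at $S^*$.* For $j\in S^*$ put $q_j=u_j(r_j-R^*)$. Optimality gives $q_j\ge0$. Moreover $\sum_jq_j=R^*\le1$ and $q_j\le2\hat u_j$. Since $1-e^{-\xi}\le\xi$,
$$B^*(R^*-\hat R(S^*))=\sum_{j\in S^*}q_j(1-e^{-\xi_j})\le\frac\omega2\sum_{j\in S^*}q_j\|x_j\|_2 .$$
For any set $A$ containing $j$ we have $V(A)\succeq V(\{j\})=\frac{\hat u_j}{1+\hat u_j}x_jx_j^\top$. Since $q_j^2(1+1/\hat u_j)\le3q_j$, it follows that
$$q_j\|x_j\|_2\le\sqrt{3q_j\hat B(A)}\;\mathrm{CI}(A).$$
Take $A=S$ if $j\in S$, and otherwise take the set $S_k$ that contains $j$. Now use $C_k\le C+(C_k-C)_+$, $\sqrt{q_jB_k}\le B_k$ and $\sum_j\sqrt{q_jD}\le\sqrt{KD}\le D$. This gives
$$B^*(R^*-\hat R(S^*))\le D\omega C+\omega\sum_kB_k(C_k-C)_+ .$$
Adding (9) and using $B^*\ge1$, we obtain
$$R^*-\hat R(S)\le D\omega C+\omega\sum_kB_k(C-C_k)_+ . \tag{10}$$

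*Step 4: the moves that lower the bonus.* If $C=0$, the sum in (10) vanishes. Otherwise let $y$ be a unit top eigenvector of $V(S)$, and let $\bar x=B^{-1}\sum_{j\in S}\hat u_jx_j$. Removing $j\in S$ lowers $y^\top V(S)y=BC^2$ by
$$\Delta_j=\frac{\hat u_jB}{B-\hat u_j}\big(y^\top(x_j-\bar x)\big)^2 .$$
The items with $\hat u_j\le B/2$ contribute at most $2BC^2$ to $\sum_j\Delta_j$. There is at most one other item, and it contributes at most $BC^2$.

Suppose that move $k$ adds $i$ and removes $j$, where a missing item contributes zero. Then $B_kC_k^2\ge BC^2-\Delta_j$ and $B_k\le B+\hat u_i$. Hence
$$B_k(C-C_k)_+\le\frac{B_k(C^2-C_k^2)_+}{C}\le\hat u_iC+\frac{\Delta_j}C .$$
The sum over $k$ is at most $(B^*+3B)C\le4DC$. Substituting into (10) finishes the proof. ∎

## Appendix B. Proof of Lemma 3

By (2), we may compute $\mathrm{CI}$ at $\theta_0$ at the cost of a factor $1+O(\eta)$. Write $I=I_{t-1}(\theta_0)$ and $k=k(t)$.

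In a trap, the bait is chosen with probability $1/B$. The $k$th coordinate of the chosen feature then has variance $\epsilon^2(B-1)/B^2=J_{22}\kappa^2$. In any other $K$-set, the probability and the variance are no larger. At most $T/(d-1)$ earlier periods of Stage 3 used coordinate $k$, so $I_{kk}\le(1+2\eta)J_{22}$. Taking $y=e_k$ gives $\mathrm{CI}(S)^2\ge\kappa^2/(1+2\eta)$.

For the upper bounds, let $y^\top Iy\le1$. By (4), $y_1^2\le50K/T$ and $y_k^2\le1/((1-\eta)J_{22})$. The chosen feature $v$ satisfies
$$y^\top v=y_1\log\varrho\cdot\mathbf 1\{\text{filler}\}+y_k\epsilon\cdot\mathbf 1\{\text{bait}\}.$$
Under both $S$ and $S^-$, the filler indicator has variance at most $3/B\le9/(K\varrho)$. By (3), the first term has variance at most $450\log^2\varrho/(\varrho T)\le\eta^2\kappa^2$. The second term has variance at most $\kappa^2/(1-\eta)$ under $S$, and it vanishes under $S^-$. The triangle inequality for standard deviations gives both claims. ∎

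## Appendix C. Proofs of technical lemmas for Theorem 3

### C.1 Proof of Lemma 4

(a) Every exchange from $A_{t-1}$ has revenue at most $z_t$. By (6) at $z=z_t$, the pair $(i_t,j_t)$ therefore maximizes $w_i(z_t)-w_j(z_t)$ over $i\notin A_{t-1}$ and $j\in A_{t-1}$. The maximum is $g_t=B(A_{t-1})(z_t-z_{t-1})>0$. The two inequalities follow.

No exchange improves $A_L$, so by (6) it carries the $K$ largest values at $z_L$. Applying (6) once more gives $R(A)\le z_L$ for all $A$.

(b) All lines are nonincreasing. Since $i_{t+1}\notin A_t$, we have $a_{t+1}\le w_{i_{t+1}}(z_t)\le a_t$. If $i_{t'}=j_t$, then $a_{t'}\le w_{j_t}(z_t)=a_t-g_t$.

(c) Let $t\le s$ be the last step at which $i$ or $j$ moved. Then $i\notin A_t$ and $j\in A_t$, and either $j=i_t$ or $i=j_t$. In both cases (a) gives $w_i(z_t)\le w_j(z_t)$. The affine function $w_i-w_j$ is positive at some $z\ge z_t$, so its slope $u_j-u_i$ is positive. ∎

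### C.2 Proof of Lemma 5

Let $A$ be a top set at $s$. Pair the items $i\in A\setminus A_s$ bijectively with the items $j\in A_s\setminus A$. Then $h_s$ is the sum of the gaps $W_i(s)-W_j(s)$.

Fix a pair with gap $\gamma>0$. We claim that its gap does not decrease up to and including the first step $t>s$ at which $i$ or $j$ moves. If $f_i>s$, then $W_i$ is constant over this range and $W_j$ is nonincreasing. If $f_i\le s$, then $i$ has already moved, and Lemma 4(c) gives $u_i<u_j$. The claim follows in both cases. Such a step $t$ must exist, because $A_L$ is a top set at $L$.

By Lemma 4(a), $\gamma\le g_{t'}$ for all $s\le t'\le t$. Each step $t$ arises in this way from at most two pairs. ∎

### C.3 Proof of Lemma 6

Each order statistic of $(W_j(t))_j$ is nonincreasing in $t$, and the $K$ largest at step $s$ are at least $\ell_s$. So for $s\le t$ and any top set $A$ at $t$,
$$h_s-h_t\ge\Sigma_s-\Sigma_t\ge\sum_{j\in A}(\ell_s-W_j(t))_+ . \tag{11}$$
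Let $k=|A\setminus A_t|$. By Lemma 4(a), $h_t\le kg_t$, and each of these $k$ items has $W_j(t)\le a_t$. Hence (11) gives $h_s-h_t\ge k(b_s-a_t)\ge kg_t\ge h_t$. ∎

### C.4 Proof of Lemma 7

If $u_{i_t}\ge u_{j_t}$, then Lemma 4(c) with $s=t-1$ shows that $j_t$ has not moved before. It therefore belongs to $A_0$, so there are at most $K$ such steps.

These include every step with $i_t\notin A_L$ and $j_t\in A_L$. Indeed, $u_{i_t}<u_{j_t}$ would give $w_{i_t}(z_L)>w_{j_t}(z_L)$, contrary to Lemma 4(a). Thus $|A_t\cap A_L|$ decreases at most $K$ times, and so it increases at most $2K$ times.

In every remaining step, $u_{i_t}<u_{j_t}$, and the two items are both inside or both outside $A_L$. If such a step is not regular, it is the last move of one of its items. The total is at most $3K+n\le4n$. ∎

### C.5 Proof of Lemma 8

Let $t\in X$ have deadline $m$, so that $m>t$ and $m\ge s$. Since $u_{i_t}<u_{j_t}$,
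$$W_{i_t}(m)-W_{j_t}(m)\ge g_t. \tag{12}$$
We show that the steps of each type have total gain at most $h_s$.

*Type 1.* Put $E_j(t')=(W_j(t')-\ell_{t'})_+$, so that $\Sigma_{t'}=K\ell_{t'}+\sum_jE_j(t')$. From $t'$ to $t'+1$, at most $K$ of the numbers $E_j$ increase, each by at most $\ell_{t'}-\ell_{t'+1}$. Hence
$$\Sigma_{t'}-\Sigma_{t'+1}\ge\sum_j\big(E_j(t')-E_j(t'+1)\big)_+ .$$
Sum over $t'\ge s$, and use $E_j(L)=0$ for $j\notin A_L$. This gives
$$h_s\ge\Sigma_s-\Sigma_L\ge\sum_{j\notin A_L}\max_{t'\ge s}E_j(t').$$
For a step of type 1, $W_{j_t}(m)=a_m\ge\ell_m$, so (12) gives $E_{i_t}(m)\ge g_t$. The items $i_t$ are distinct and lie outside $A_L$, so these gains sum to at most $h_s$.

*Type 2.* Here $W_{i_t}(m)=b_m\le\ell_m\le\ell_s$, so (12) gives $W_{j_t}(L)\le\ell_s-g_t$. The items $j_t$ are distinct and lie in $A_L$. Inequality (11) at step $L$, with $A=A_L$, bounds the sum of these gains by $h_s$. ∎
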